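# Learning Shared Structures from One, Two and Three Domains: A Trichotomy for the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating structure optimization (ASO) and its regularized form iASO seek an $h$-dimensional feature space common to many tasks. Both problems are non-convex. We classify their approximability for the squared loss by the number of *domains*, that is, of distinct input second-moment matrices among the tasks. Let $\eta$ be the ratio of the ridge parameter to the sharing parameter; when $\eta=0$ we assume nonsingular second moments. One domain is known to reduce to an eigenvalue problem. For two domains, we solve a worst-task form of the problem globally, and we approximate iASO itself within $O(\min\{h,\log(2+1/\eta)\})$ using exactly $h$ features. Rounding the standard convex relaxation can lose a factor of order $1/\eta$. Unless P = NP, two domains admit no polynomial-time approximation scheme when $h$ is part of the input. With three domains, the best ratio is $\eta^{-\Theta(1)}$ as $\eta\to0$, and at $\eta=0$ no ratio $2^{\mathrm{poly}(d)}$ is achievable in dimension $d$.

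## 1. Introduction

Related prediction tasks can often be served by a few common features. Ando and Zhang (2005) formulate the search for these features as ASO, a minimization over subspaces. Chen, Tang, Liu and Ye (2009) add a ridge term to obtain iASO, and relax it to a convex problem solved by their cASO algorithm. They show that the relaxation is exact when its solution has a large singular value gap. This leaves open how well the non-convex problem can be solved without such a gap, and what makes it difficult.

Earlier answers lie at two extremes. If all tasks have the same inputs and the loss is squared, one eigenvalue problem gives the optimum (Izenman, 1975; Ji et al., 2008). If the inputs vary freely, the problem includes weighted low-rank approximation and matrix completion, which are hard (Gillis & Glineur, 2011; Hardt et al., 2014). Those reductions use an unbounded number of input patterns. For structured weights, known algorithms take time exponential in $h$ (Razenshteyn et al., 2016) or multiply the number of features (Musco et al., 2021). General rank-constrained methods multiply it by the order of the condition number (Axiotis & Sviridenko, 2022). Statistical analyses assume a generative model and conditions on the inputs (Zhang et al., 2024; Cai et al., 2026; Ding et al., 2026). Fair PCA is tractable for two groups (Tantipongpipat et al., 2019), but there both groups measure error in the same metric.

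We study the cases between these extremes, in which the tasks come from a few domains. For the squared loss, with $h$ part of the input and P ≠ NP, the best polynomial-time approximation ratio behaves as follows.

| Domains | iASO ($\eta>0$) | ASO ($\eta=0$, nonsingular moments) |
|---|---|---|
| 1 (known) | $1$ | $1$ |
| 2 | above $1$, at most $\min\{3h+1,\ 13+4\log_2(1+1/\eta)\}$ | above $1$, at most $3h+1$ |
| 3 or more | at least $\Omega(\eta^{-1/72})$, at most $1+1/\eta$ | above $2^{p(d)}$ for every polynomial $p$ |

For two domains we also obtain ratio $1+3/\varepsilon$ with at most $(1+\varepsilon)h$ features, whatever the conditioning. The algorithms rest on an exact min-max formula, which extends the spectral-norm Eckart–Young theorem to two metrics. To our knowledge, neither such guarantees nor hardness for a bounded number of domains was known. We do not determine whether two domains admit a constant ratio.

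**Notations** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\mathrm{tr}(A^TB)$. For $C\succ0$, $\lambda_i(B,C)$ is the $i$-th largest eigenvalue of $C^{-1}B$. We write $B(x)=x^TBx$. A subspace and a matrix whose columns form a basis of it share one symbol.

## 2. Multi-Task Learning Framework

Task $\ell\in\{1,\dots,m\}$ has inputs $X_\ell\in\mathbb R^{n_\ell\times d}$ and real labels $y_\ell$. For $\alpha>0$, $\beta\ge0$ and $\eta=\beta/\alpha$, iASO minimizes

$$F(\Theta)=\sum_{\ell=1}^m\min_{u,v}\Big(\tfrac1{n_\ell}\|X_\ell u-y_\ell\|^2+\alpha\|u-\Theta^Tv\|^2+\beta\|u\|^2\Big)\tag{1}$$

over $\Theta\in\mathbb R^{h\times d}$ with $\Theta\Theta^T=I$, where $h<d$. ASO is the case $\beta=0$.

Domain $j$ consists of the tasks with $X_\ell^TX_\ell/n_\ell=\Sigma_j$. We assume throughout that $H_j=\Sigma_j+\beta I$ is positive definite. Let $\hat u_\ell=H_j^{-1}X_\ell^Ty_\ell/n_\ell$ be the ridge solution of task $\ell$, and let $F_{\rm ind}\ge0$ be the sum of the optimal ridge objectives. Define

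$$C_j=H_j^{-1}+I/\alpha,\qquad B_j=\sum_{\ell\text{ in domain }j}\hat u_\ell\hat u_\ell^T .$$

**Lemma 2.1.** *Let $T=\ker\Theta$. Then $F(\Theta)=F_{\rm ind}+G(T)$, where*

$$G(T)=\sum_j\mathrm{tr}\big((T^TC_jT)^{-1}T^TB_jT\big).\tag{2}$$

*Conversely, let $\alpha,\beta,B_j,C_j$ be rational, with $B_j\succeq0$ and $I/\alpha\prec C_j\prec(1/\alpha+1/\beta)I$. The upper bound is void if $\beta=0$. Rational data giving these matrices can be built in polynomial time, with*

$$F_{\rm ind}=\beta\sum_j\mathrm{tr}\big((I+\beta\Sigma_j^{-1})B_j\big).\tag{3}$$

*Proof.* The loss plus the ridge term exceeds its minimum by $H_j(u-\hat u_\ell)$, in the notation for quadratic forms. Adding $\alpha\|u-w\|^2$ and minimizing over $u$ gives $(w-\hat u_\ell)^TC_j^{-1}(w-\hat u_\ell)$. Its minimum subject to $T^Tw=0$ is $\hat u_\ell^TT(T^TC_jT)^{-1}T^T\hat u_\ell$. Summing over tasks gives Eq. (2).

For the converse, set $\Sigma_j=(C_j-I/\alpha)^{-1}-\beta I\succ0$. A rational positive semidefinite matrix is a sum of polynomially many terms $xx^T$ with $x$ rational. Indeed, take an $LDL^T$ factorization, write each pivot $p/q$ as $pq/q^2$, and expand $pq$ in binary; each power of two is a sum of at most two squares. This supplies the vectors $\hat u_\ell$. It also supplies the input rows, once we pad their number to a perfect square and rescale. The labels $y_\ell=X_\ell\Sigma_j^{-1}H_j\hat u_\ell$ have ridge solution $\hat u_\ell$ and ridge objective $\hat u_\ell^T(H_j\Sigma_j^{-1}H_j-H_j)\hat u_\ell$. This gives Eq. (3). ∎

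Write $G^*$ for the minimum of $G$ over subspaces of codimension $h$. A ratio for $G$ implies the same ratio for $F$. Scaling a pair $(B_j,C_j)$ by a positive number leaves $G$ unchanged. For $\beta>0$,

$$I/\alpha\preceq C_j\preceq(1+1/\eta)I/\alpha.\tag{4}$$

Thus PCA of the ridge solutions, which replaces every $C_j$ by $I/\alpha$, has ratio at most $1+1/\eta$ for any number of domains.

**Lemma 2.2.** *(a) For a single pair $(B,C)$, the minimum of Eq. (2) is $g(B,C)=\sum_{i>h}\lambda_i(B,C)$. There is a matrix $\Phi\succeq0$, the tail of the pair, such that $B-\Phi$ is positive semidefinite of rank at most $h$ and $\mathrm{tr}(C^{-1}\Phi)=g(B,C)$.*

*(b) For $\Omega\succeq0$, we have $\mathrm{tr}((T^TCT)^{-1}T^T\Omega T)\le\mathrm{tr}(C^{-1}\Omega)$.*

*(c) If $K>0$ and $G(T)>0$, then $T$ has a subspace of codimension less than $G(T)/K$ on which $B_j(x)\le K\,C_j(x)$ for all $j$.*

*Proof.* For (a) and (b), change coordinates so that $C=I$. Then (a) is Ky Fan's principle, with $\Phi$ obtained by deleting the top $h$ eigenvalues of $B$. Part (b) says that compression does not increase the trace. For (c), the eigenvalues of all the pairs $(T^TB_jT,T^TC_jT)$ sum to $G(T)$, so fewer than $G(T)/K$ of them exceed $K$. Intersect, over $j$, the spans of the remaining eigenvectors. ∎

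Part (a) is the known solution for one domain.

## 3. A Min-Max Formulation for Two Domains

We first replace the sum in Eq. (2) by a maximum:

$$\tau_h=\min_{\mathrm{codim}\,T=h}\ \max_{j=1,2}\ \lambda_1(T^TB_jT,\,T^TC_jT).\tag{5}$$

The inner quantity is the largest cost of sharing for a task with ridge solution $\sum_\ell a_\ell\hat u_\ell$, where the sum runs over one domain and $\|a\|=1$.

The next lemma is the main tool. Its case $d-h=1$ is a lemma of Yuan (1990), and complex analogues arise for higher-rank numerical ranges (Li & Sze, 2008). We need a real, constructive version. We derive it from the classical decomposition of symmetric pencils (Lancaster & Rodman, 2005).

**Lemma 3.1.** *Let $Q_1,Q_2$ be real symmetric matrices of order $d$. Suppose that $(1-\theta)Q_1+\theta Q_2$ has at most $h$ positive eigenvalues for every $\theta\in[0,1]$. For any $\varepsilon>0$, one can compute a subspace of dimension $d-h$ on which $Q_j(x)\le\varepsilon\|x\|^2$ for $j=1,2$.*

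*Proof.* Replace $Q_1$ by $Q_1-\delta\,\mathrm{diag}(1,\dots,d)$ and $Q_2$ by $Q_2-\delta I$, with $0<\delta\le\varepsilon/d$. Choose $\delta$ so that the new $Q_2$ is invertible and $Q_2^{-1}Q_1$ has distinct eigenvalues. These conditions hold for large $\delta$, so they fail only at the roots of a nonzero polynomial of degree $O(d^2)$.

Every convex combination now has at least $d-h$ negative eigenvalues. It suffices to find $d-h$ vectors that are negative for both forms and mutually orthogonal for both.

Eigenvectors $z,z'$ for distinct eigenvalues satisfy $z^TQ_jz'=0$, and $z^TQ_2z\ne0$ because $Q_2$ is invertible. Hence $\mathbb R^d$ splits into pieces that are orthogonal for both forms: a line for each real eigenvalue and a plane for each conjugate pair.

On a plane,

$$Q_j(\omega z+\bar\omega\bar z)=2\,\mathrm{Re}(\omega^2z^TQ_jz).$$

The ratio $z^TQ_1z/z^TQ_2z$ is not real, so some $\omega$ makes both values negative. Replacing $\omega$ by $i\omega$ reverses both signs, so every combination has at most one negative eigenvalue on the plane. Take one common negative vector from each plane, and one from each line on which both forms are negative. Let $\mu$ be the number of vectors still needed. We may assume $\mu>0$.

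Discard the lines on which both forms are nonnegative. Each remaining line has a generator on which $(Q_1,Q_2)$ equals either $(-a,1-a)$ or $(b,b-1)$, with $a,b\in[0,1]$. The combination with weight $\theta$ is negative on the first kind when $\theta<a$, and on the second when $\theta>b$. Order the parameters as $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. Counting negative eigenvalues gives

$$\#\{i:a_i>\theta\}+\#\{i:b_i<\theta\}\ge\mu\qquad\text{for all }\theta\in[0,1].$$

Taking $\theta=0$ and $\theta=1$ shows that there are at least $\mu$ lines of each kind. Moreover, $b_{\mu+1-i}<a_i$ for $i\le\mu$, since otherwise the count at $\theta=a_i$ would be at most $(i-1)+(\mu-i)$. Add the generators of these two lines. Both forms take the value $b_{\mu+1-i}-a_i<0$ on the sum. These sums are the missing $\mu$ vectors. ∎

For rational input, the construction takes polynomial time. Each output vector depends on at most two roots of an integer polynomial of polynomial size. Standard root separation bounds therefore give margins $2^{-\mathrm{poly}}$ in the strict inequalities, and the vectors can be rounded to rationals.

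**Theorem 3.1.** *For two domains,*

$$\tau_h=\max_{0\le\theta\le1}\lambda_{h+1}\big((1-\theta)B_1+\theta B_2,\ (1-\theta)C_1+\theta C_2\big).\tag{6}$$

*A subspace with value at most $\tau_h+\varepsilon$ in Eq. (5) can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* If $B_j\preceq\tau C_j$ on $T$ for both $j$, the same holds for every convex combination. By the Courant–Fischer theorem, the right side of Eq. (6) is then at most $\tau$.

Conversely, if $\tau$ is at least the right side, Lemma 3.1 applies to $Q_j=B_j-\tau C_j$ with arbitrarily small tolerance. This proves Eq. (6). To compute the subspace, bisect on $\tau\in[0,\max_j\lambda_1(B_j,C_j)]$, running the construction and checking its output at each step. ∎

## 4. Two-Domain Structure Optimization

We return to the sum objective. For $t>0$, let

$$B[t]=B_1+tB_2,\qquad C[t]=C_1+tC_2,$$

and let $\Phi[t]$ and $g[t]$ be the tail and the optimal value of this pair. Since $C[t]\succeq C_1$ and $C[t]\succeq tC_2$, evaluating the pair at an optimal $T$ gives

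$$g[t]\le G^*.\tag{7}$$

Each $t$ thus yields a one-domain relaxation. We glue a few of their solutions together without adding features.

If $g[1]=0$, then $B_1+B_2$ has rank at most $h$, and its kernel contains an exact solution. We assume $g[1]>0$ from now on.

### 4.1. Computation of the Error Budgets

Let $\kappa=\lambda_1(C_1,C_2)/\lambda_d(C_1,C_2)$. Choose $t_0>0$ and an integer $0\le J\le1+\log_4\kappa$ with $t_0C_2\preceq C_1\preceq4^Jt_0C_2$. Put $t_i=4^it_0$ and $E_i=C_1C[t_i]^{-1}$, and define

$$\begin{aligned}\Omega_1&=\Phi[t_0]+4\sum_{i=0}^JE_i\Phi[t_i]E_i^T,\\ \Omega_2&=t_J^{-1}\Phi[t_J]+4\sum_{i=0}^Jt_i^{-1}(I-E_i)\Phi[t_i](I-E_i)^T.\end{aligned}\tag{8}$$

**Lemma 4.1.** *Every convex combination of $B_1-\Omega_1$ and $B_2-\Omega_2$ has at most $h$ positive eigenvalues. Moreover,*

$$\mathrm{tr}(C_1^{-1}\Omega_1)+\mathrm{tr}(C_2^{-1}\Omega_2)\le(4J+8)G^*.$$

*Proof.* Suppose $s=t/t_i\in[1/2,2]$. For any $\Phi\succeq0$ and any $E$, we have $\Phi\preceq2E\Phi E^T+2(I-E)\Phi(I-E)^T$. Hence

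$$\Omega_1+t\Omega_2\succeq2\min(1,s)\,\Phi[t_i]\succeq\max(1,s)\,\Phi[t_i].$$

Also $B[t]\preceq\max(1,s)B[t_i]$. So $B[t]-\Omega_1-t\Omega_2$ is bounded above by a multiple of $B[t_i]-\Phi[t_i]$, which has rank at most $h$.

For $t\le t_0$, it is bounded above by $B[t_0]-\Phi[t_0]$. For $t\ge t_J$, it is bounded above by $(t/t_J)(B[t_J]-\Phi[t_J])$. The limits $t\to0$ and $t\to\infty$ complete the first claim.

Since $I-E_i=t_iC_2C[t_i]^{-1}$,

$$E_i^TC_1^{-1}E_i+t_i^{-1}(I-E_i)^TC_2^{-1}(I-E_i)=C[t_i]^{-1}.$$

Index $i$ therefore contributes exactly $4g[t_i]$ to the sum of traces. The two remaining terms contribute at most $2g[t_0]+2g[t_J]$, because $C[t_0]\preceq2C_1$ and $C[t_J]\preceq2t_JC_2$. Now apply Eq. (7). ∎

### 4.2. Computation of Θ for Given Budgets

**Algorithm 1** Two-domain structure optimization

1. Form $B_j$ and $C_j$ from the ridge solutions.
2. Compute the tails $\Phi[t_0],\dots,\Phi[t_J]$ and the budgets in Eq. (8).
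3. Use Lemma 3.1 to find $T$ of dimension $d-h$ on which $B_j\preceq\Omega_j+\frac{g[1]}{2d}C_j$ for $j=1,2$.
4. Return an orthonormal basis of $T^\perp$ as the rows of $\Theta$.

Part of the tolerance in Step 3 can be spent on replacing the budgets by rational upper bounds, so the tails are needed only to finite precision.

### 4.3. Approximation Analysis

**Theorem 4.1.** *Consider Eq. (1) with two domains and $H_1,H_2\succ0$.*

*(a) Algorithm 1 runs in polynomial time and returns $h$ features with*

$$G(T)\le(13+2\log_2\kappa)\,G^*.$$

*If $\beta>0$, this factor is at most $13+4\log_2(1+1/\eta)$.*

*(b) For each integer $0\le s<d-h$, one can compute in polynomial time $h+s$ features with*

$$G(T)\le\Big(1+\frac{3h}{s+1}\Big)G^*.$$

*The same factors hold for $F$, relative to its global minimum with $h$ features.*

*Proof.* (a) Step 3 is possible by Lemma 4.1. Lemmas 2.2(b) and 4.1 give

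$$G(T)\le(4J+8)G^*+g[1]\le(4J+9)G^*\le(13+2\log_2\kappa)G^*.$$

By Eq. (4), $\kappa\le(1+1/\eta)^2$.

(b) Apply Lemma 2.2(c) to an optimal subspace with $K=G^*/(s+1)$. This shows that $\tau_{h+s}\le G^*/(s+1)$. Theorem 3.1, with tolerance $g[1]/(2s+2)$, gives $T$ of codimension $h+s$ on which $B_j\preceq\tau C_j$, where $\tau\le3G^*/(2s+2)$.

Let $\Phi_j$ be the tail of $(B_j,C_j)$. The matrix $B_j-\Phi_j$ has rank at most $h$ and is at most $\tau C_j$ on $T$. It therefore contributes at most $h\tau$ to Eq. (2). By Lemma 2.2(b), the two tails contribute at most $g(B_1,C_1)+g(B_2,C_2)\le G^*$. Hence $G(T)\le2h\tau+G^*$. ∎

Taking $s=0$ and $s=\lfloor\varepsilon h\rfloor$ gives the ratios $3h+1$ and $1+3/\varepsilon$.

## 5. Hardness of Computing an Optimal Solution to iASO

We use two published gap results. For some absolute constant $\gamma>0$, both of the following are NP-hard.

- Given a cubic graph on $N$ vertices and an integer $k$, distinguish maximum cut at least $k$ from maximum cut at most $k-\gamma N$ (Berman & Karpinski, 1999).
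- Given a 5-regular graph on $\nu$ vertices, distinguish the case that it is 3-colorable from the case that every 3-coloring has at least $\gamma\nu$ monochromatic edges (Petrank, 1994; Feige et al., 2002).

With only two or three domains, we cannot test the vertices separately. The following lemma instead forces a subspace to be nearly a coordinate subspace through boundedly many matrix relations. Its use of property (T) follows Lubotzky and Zelmanov (2008). Constants in $O(\cdot)$ are absolute unless a subscript is shown.

**Lemma 5.1.** *Given $N\ge2$, one can construct in time $\mathrm{poly}(N)$ an integer $D$ and a $9\times9$ block matrix $Z$, whose blocks are zero or signed permutation matrices of order $ND$, with the following properties.*

*(a) $Z$ commutes with $I_9\otimes\Delta\otimes I_D$ for every diagonal $\Delta$ of order $N$.*

*(b) Let $X,X'$ be block diagonal with nine blocks each, and let $\epsilon=\|X'Z-ZX\|_F$. There is a diagonal $\Delta$ with $\|\Delta\|\le\|X\|$ such that all eighteen blocks lie within Frobenius distance $O(\epsilon)$ of $\Delta\otimes I_D$.*

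*Proof.* Take a prime $p\in[N,2N]$ and let $D=p^2+p+1$. The group $\mathrm{SL}_3(\mathbb Z)$ acts 2-transitively on the $D$ points of the projective plane over $\mathbb F_p$. Let $\pi_1,\dots,\pi_6$ be the permutation matrices of its elementary generators. Define:

- $U_i=I_N\otimes\pi_i$ for $i\le6$;
- $U_7=I_N\otimes\mathrm{diag}(\sigma)$, where $\sigma\in\{\pm1\}^D$ has $\lfloor D/2\rfloor$ minus signs;
- $U_8=\bigoplus_{v=1}^N\mathrm{diag}(\sigma_v)$, where the $\sigma_v$ are distinct rows of the Walsh–Hadamard matrix of order $2^{\lfloor\log_2D\rfloor}$, padded with ones.

Two distinct $\sigma_v$ differ in at least $D/4$ places. Set $Z_{1a}=Z_{a1}=I$ for all $a$, set $Z_{aa}=U_{a-1}$ for $a\ge2$, and let the other blocks vanish. Part (a) is immediate.

For (b), the first block row and column show that all eighteen blocks are within $O(\epsilon)$ of the first block $X_1$ of $X$. The diagonal blocks then show that $\|U_iX_1-X_1U_i\|_F=O(\epsilon)$ for all $i$.

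By property (T) (Kazhdan, 1967), in any orthogonal representation of $\mathrm{SL}_3(\mathbb Z)$, a vector moved by at most $\epsilon$ by each generator is within $O(\epsilon)$ of a fixed vector. Apply this to conjugation by $U_1,\dots,U_6$. By 2-transitivity, $X_1$ is within $O(\epsilon)$ of some $M\otimes I+M'\otimes\mathbf{11}^T$.

The commutator of this matrix with $U_7$ has norm at least $D\|M'\|_F$, so its second term has norm $O(\epsilon)$. The commutator of $M\otimes I$ with $U_8$ has squared norm

$$\sum_{u\ne v}M_{uv}^2\|\sigma_u-\sigma_v\|^2\ge D\sum_{u\ne v}M_{uv}^2.$$

Hence $X_1$ is within $O(\epsilon)$ of the space of matrices $\Delta\otimes I_D$. The entries of the nearest $\Delta$ are averages of diagonal entries of $X_1$, so $\|\Delta\|\le\|X\|$. ∎

### 5.1. Two Domains

We make two domains cancel to first order, so that a cut problem appears in the remaining terms. The device resembles the perturbation gadgets of Kempe et al. (2006).

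**Theorem 5.1.** *Fix rational $\alpha>0$ and $\beta\ge0$. There is $\varepsilon>0$ such that approximating the minimum of Eq. (1) within $1+\varepsilon$ is NP-hard with two domains. This holds with $h=d/2$ and with $\Sigma_1,\Sigma_2$ diagonal and nonsingular.*

*Proof.* Take a cubic graph on $N$ vertices with maximum cut $\mathrm{mc}$. Split its edges greedily into five matchings with adjacency matrices $\Pi_1,\dots,\Pi_5$. Take $D,Z$ from Lemma 5.1, and put $n=ND$ and $d=18n$.

*Step 1: a matrix form of the cut.* Let $Y$ be the $9\times9$ block matrix whose only nonzero blocks are $Y_{1,a+1}=Y_{a+1,1}=\Pi_a\otimes I_D$. For a large integer $w$, define

$$W=\begin{pmatrix}Y&wZ^T\\ wZ&0\end{pmatrix},\qquad \mathrm{val}(R_0)=\|W\|_F^2-\mathrm{tr}(WR_0WR_0).$$

Here $R_0=X\oplus(-X')$ ranges over symmetric contractions that are block diagonal with eighteen blocks. With $\epsilon=\|X'Z-ZX\|_F$, we have $2\langle X'Z,ZX\rangle\le2\|Z\|_F^2-\epsilon^2$. Therefore

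$$\mathrm{val}(R_0)\le4w^2\|Z\|_F^2-w^2\epsilon^2+\big(\|Y\|_F^2-\mathrm{tr}(YXYX)\big).$$

By Lemma 5.1(b), the last bracket is within $O(\epsilon\sqrt n)$ of

$$4D\sum_{\text{edges }uv}(1-\Delta_{uu}\Delta_{vv}).$$

This expression is multilinear in entries that lie in $[-1,1]$, so it is at most $8D\,\mathrm{mc}$. Maximizing over $\epsilon$ gives

$$\mathrm{val}(R_0)\le V+O(n/w^2),\qquad V=4w^2\|Z\|_F^2+8D\,\mathrm{mc}.\tag{9}$$

The value $V$ is attained at $X=X'=I_9\otimes\Delta\otimes I_D$, with $\Delta$ the sign matrix of a maximum cut. That $R_0$ is an involution of trace zero.

*Step 2: the instance.* Let $E=\mathrm{diag}(1,\dots,18)\otimes I_n$, and let $L$ have blocks $L_{ab}=|a-b|W_{ab}$. For a small rational $\delta>0$, set

$$C_1=I,\quad C_2=I+\delta E,\quad B_2=C_2^2,\quad B_1=3I-C_2-\tfrac12\delta^3L\succeq0.$$

Let $T$ have $9n$ orthonormal columns, and put $P=TT^T$ and $R=2P-I$. We have

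$$T^TC_2^2T=(T^TC_2T)^2+\delta^2T^TE(I-P)ET$$

and $\|ER-RE\|_F^2=8\|(I-P)EP\|_F^2$. Substitution in Eq. (2) gives

$$G(T)=27n+\tfrac18\delta^2\Psi,\qquad\Psi=\vartheta\|ER-RE\|_F^2-2\delta\langle L,R\rangle,$$

for some $\vartheta\in[(1+18\delta)^{-1},1]$ depending on $T$.

*Step 3: a lower bound on $\Psi$.* Write $R=R_0+S$, with $R_0$ its block diagonal part. Let $\hat S_{ab}=|a-b|S_{ab}$, so that $\|ER-RE\|_F=\|\hat S\|_F\ge\|S\|_F$. Separate $R^2=I$ into its block diagonal and off-diagonal parts. This gives

$$S+R_0SR_0=(S^2)_{\rm diag}S-R_0(S^2)_{\rm off}.$$

Since $\|S\|\le2$, the right side has trace norm at most $4\|S\|_F^2$. Put $W_-=(W-R_0WR_0)/2$. Then

$$\langle L,R\rangle\le\langle W_-,\hat S\rangle+2\|L\|\,\|\hat S\|_F^2.$$

Completing the square in $\hat S$, and using $\|W_-\|_F^2\le\mathrm{val}(R_0)/2$, we obtain

$$\Psi\ge-\frac{\delta^2\|W_-\|_F^2}{\vartheta-4\delta\|L\|}\ge-\tfrac12\delta^2\big(V+O(n/w^2)+O_w(\delta n)\big).$$

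*Step 4: a matching upper bound.* Take the involution $R_0$ attaining $V$. Let $K_{ab}=(W_-)_{ab}/|a-b|$ for $a\ne b$, and $K_{aa}=0$. Then $K$ is symmetric and anticommutes with $R_0$. Hence

$$R=(R_0+\delta K)(I+\delta^2K^2)^{-1/2}$$

is a symmetric involution. Its trace is zero by continuity in $\delta$, so it comes from a feasible $T$.

In operator norm, $R=R_0+\delta K+O_w(\delta^2)$. Also $\langle W,W_-\rangle=\|W_-\|_F^2=V/2$. Thus $\Psi\le-\frac12\delta^2V+O_w(\delta^3n)$.

*Step 5: the gap.* Choose $w$ large and then $\delta$ small. Steps 3 and 4 give

$$\big|G^*-27n+\tfrac1{16}\delta^4V\big|\le\tfrac1{16}\delta^4\gamma n.$$

The two cases of the cut problem separate $V$ by $8\gamma n$, so they separate $G^*$ by a constant multiple of $n$.

Scale both pairs by a fixed rational in $(1/\alpha,1/\alpha+1/\beta)$. For sufficiently small $\delta$, Lemma 2.1 realizes them. By Eq. (3), the computable number $F_{\rm ind}$ is $O_{\alpha,\beta}(n)$. The gap in $F$ is therefore a constant factor. ∎

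The metrics in this proof are diagonal. It therefore also excludes an approximation scheme for entrywise weighted low-rank approximation, with the rank part of the input, when the weight matrix has only two distinct columns and eighteen distinct rows.

### 5.2. Three Domains

Two domains with opposite scalings can force a subspace to split into blocks. A third can force those blocks to agree.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Fix rational $\alpha>0$ and $\beta\ge0$, and consider Eq. (1) with three domains, nonsingular $\Sigma_j$, and $h=2d/3$.*

*(a) If $\beta>0$ and $c\eta^{-1/72}>1$, approximating the minimum within $c\eta^{-1/72}$ is NP-hard.*

*(b) If $\beta=0$, approximating it within $2^{p(d)}$ is NP-hard for every polynomial $p$.*

*Proof.* Take a 5-regular graph on $\nu$ vertices. Split its edges greedily into nine matchings, and let matchings $10,\dots,18$ be empty. Apply Lemma 5.1 with $N=3\nu$, indexing the $N$ coordinates by vertex–color pairs. Put $n=\nu D$.

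For matching $a$, define $\bar A_a:\mathbb R^{3\nu}\to\mathbb R^\nu$ as follows. An unmatched vertex contributes the sum of its three coordinates. A matched edge $uv$ contributes the two coordinates

$$\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}(x_u+x_v).$$

Let $A_a=\bar A_a\otimes I_D$ and $A_R=A_{10}\oplus\cdots\oplus A_{18}$.

Set $d=54n$, so that $\dim T=18n$. Write $x\in\mathbb R^d$ as $(x_1,\dots,x_{18})$ with $x_a\in\mathbb R^{3n}$, and let $x_L,x_R$ be its two halves. For a large integer $t$, define

$$\begin{aligned}
B_1(x)&=\textstyle\sum_at^{2a}\|x_a\|^2,&\bar C_1(x)&=\textstyle\sum_at^{2a}\|A_ax_a\|^2,\\
B_2(x)&=\textstyle\sum_at^{-2a}\|x_a\|^2,&\bar C_2(x)&=\textstyle\sum_at^{-2a}\|A_ax_a\|^2,\\
B_3(x)&=\|x_L\|^2+t^2\|x_R-Zx_L\|^2,\quad&\bar C_3(x)&=\|x_L\|^2+t^2\|A_R(x_R-Zx_L)\|^2,
\end{aligned}$$

and let $C_j=\bar C_j+B_j/t$.

*Colorable graphs.* Let $\Delta$ be the diagonal indicator of a proper coloring, and let $T$ be the range of $I_{18}\otimes\Delta\otimes I_D$. Any two distinct columns of the $2\times3$ matrix above form a matrix with smallest squared singular value at least $1/3$. So $\|x_a\|^2\le3\|A_ax_a\|^2$ on the range of $\Delta\otimes I_D$. With Lemma 5.1(a), this gives $B_j\preceq3C_j$ on $T$ for all $j$. Hence $G^*\le162n$.

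*Graphs far from colorable.* Fix $T$, let $P$ be its orthogonal projection, and put $\rho=\max\{1,G(T)/n\}$. We show that $\rho=\Omega(\sqrt t)$, so we may assume $\rho\le\sqrt t$. Let $\zeta=\rho n/t$ and $e=\lfloor2\zeta\rfloor$.

By Lemma 2.2(c), for each $0<K\le t/2$, the space $T$ has a subspace of codimension at most $\rho n/K$ on which

$$B_j(x)\le2K\,\bar C_j(x)\qquad(j=1,2,3).\tag{10}$$

Let $T'$ be this subspace for $K=t/2$. We will also use the following identity for orthogonal projections:

$$\|P-Q\|_F^2=\mathrm{rank}\,P-\mathrm{rank}\,Q+2\|(I-P)Q\|_F^2.\tag{11}$$

*Step 1: $T$ nearly splits into blocks.* For each $a$, the equations $A_bx_b=0$ for $b\ne a$ impose at most $17n$ conditions. They hold on a subspace $T_a\subseteq T'$ of dimension $n-e$.

On $T_a$, Eq. (10) gives $\|x_b\|^2=O(\|x_a\|^2/t)$ for every $b\ne a$: use $j=1$ for $b>a$ and $j=2$ for $b<a$. In particular, $x\mapsto x_a$ is injective on $T_a$. Let $P_a$ project onto its image, and let $\bar P=\bigoplus_aP_a$, with halves $P_L,P_R$.

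A unit vector in the range of $P_a$, placed in block $a$, is within $O(t^{-1/2})$ of $T$. Thus $\|(I-P)\bar P\|_F^2=O(n/t)$, and Eq. (11) gives

$$\|P-\bar P\|_F^2=O(\zeta).$$

*Step 2: the blocks nearly equal one coordinate projection.* The equations $A_R(x_R-Zx_L)=0$ hold on a subspace of $T'$ of dimension $9n-e$. On it, Eq. (10) with $j=3$ gives $\|x_R-Zx_L\|\le t^{-1/2}\|x_L\|$.

Choose a basis $Y$ of this subspace whose upper half $Y_L$ has orthonormal columns, and put $Q=Y_LY_L^T$. Then $\|Y\|=O(1)$ and $(I-\bar P)Y=(P-\bar P)Y$. The two halves of this equation give

$$\|(I-P_L)Q\|_F^2=O(\zeta),\qquad\|(I-P_R)ZQ\|_F^2=O(\zeta).$$

By Eq. (11), $\|P_L-Q\|_F^2=O(\zeta)$, and so $\|(I-P_R)ZP_L\|_F^2=O(\zeta)$.

All $P_a$ have equal rank, and all nonzero blocks of $Z$ are orthogonal. Applying Eq. (11) block by block therefore gives $\|P_RZ-ZP_L\|_F^2=O(\zeta)$. Lemma 5.1(b) yields a diagonal $\Delta$ with

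$$\|P_a-\Delta\otimes I_D\|_F^2=O(\zeta)\qquad\text{for all }a.\tag{12}$$

By the Hoffman–Wielandt inequality, Eq. (12) survives rounding each entry of $\Delta$ to the nearer of $0$ and $1$. Do so. Equation (11) then gives $\mathrm{tr}\,\Delta\le(1+O(\rho/t))\nu$.

*Step 3: the projection is nearly a proper coloring.* Now take $K=\sqrt t$ in Eq. (10), and intersect that subspace with $T_a$. On the intersection, $\|A_ax_a\|^2\ge\|x_a\|^2/(2\sqrt t)$. So $A_aP_a$ has at least $n-e-\rho n/\sqrt t$ squared singular values of size at least $1/(2\sqrt t)$.

By Eq. (12) and the Eckart–Young theorem, the rank of $A_a(\Delta\otimes I_D)$ falls short of this count by at most $O(\zeta\sqrt t)$. Hence, for some $\xi=O(\rho/\sqrt t)$,

$$\mathrm{rank}(\bar A_a\Delta)\ge(1-\xi)\nu\quad\text{for all }a,\qquad\mathrm{tr}\,\Delta\le(1+\xi)\nu.$$

View $\Delta$ as assigning a set of colors to each vertex. An empty matching shows that at most $\xi\nu$ vertices have no color. The trace bound then shows that at most $2\xi\nu$ have several.

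An edge of matching $a$ whose ends have the same single color lowers the rank of $\bar A_a\Delta$ by one. Each matching thus has at most $\xi\nu$ such edges. Color the exceptional vertices arbitrarily. At most $(9+15)\xi\nu$ edges are then monochromatic. Hence $24\xi\ge\gamma$, and $\rho=\Omega(\sqrt t)$.

*Realization.* We have $B_j/t\preceq C_j\preceq O(1)B_j$, and each $B_j$ has condition number $O(t^{34})$. Scale each pair so that

$$2I/\alpha\preceq C_j\preceq O(t^{35})I/\alpha.$$

Then $\mathrm{tr}\,B_j=O(t^{36}n/\alpha)$. If $\eta t^{36}$ is below a small absolute constant, Lemma 2.1 applies with $\Sigma_j\succeq\beta I$, and Eq. (3) gives $F_{\rm ind}\le n$.

The minimum of $F$ is thus at most $163n$ in one case and $\Omega(n\sqrt t)$ in the other. For (a), take $t$ of order $\eta^{-1/36}$. For (b), $t$ may have any polynomial number of bits, and $d$ does not depend on $t$. ∎

The same instances separate the three-domain version of Eq. (5), whose value is at most $3$ in one case and $\Omega(\sqrt t)$ in the other. The algorithm of Theorem 3.1 therefore has no three-domain counterpart unless P = NP.

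## 6. Comparison with cASO

Let $\beta>0$ and $c_0=\alpha\eta(1+\eta)$. The relaxation of Chen et al. (2009) replaces the two penalties in Eq. (1) by $c_0u^T(\eta I+M)^{-1}u$, with $0\preceq M\preceq I$ and $\mathrm{tr}\,M=h$. It agrees with Eq. (1) when $M=\Theta^T\Theta$. The cASO algorithm returns the top $h$ eigenvectors of the optimal $M$.

Take $d=2$, $h=1$, and one domain with $\Sigma=c_0\,\mathrm{diag}(1/\eta,1)$. Let two tasks have labels $Xe_1$ and $4Xe_2$. After eliminating the predictors, the relaxed objective is

$$c_0\big((K^{-1})_{11}+16(K^{-1})_{22}\big),\qquad K=\mathrm{diag}(2\eta,1+\eta)+M.$$

A nonzero off-diagonal entry increases it. Among diagonal matrices, the minimum is at $M_{11}=\max\{0,(2-7\eta)/5\}<1/2$.

Thus cASO selects the feature $e_2$. Even after the predictors are refitted, its objective is at least $c_0/(2\eta)$. The feature $e_1$ gives at most $17c_0$. The ratio is at least $1/(34\eta)$, whereas Algorithm 1 has ratio $O(\log(2+1/\eta))$ on every instance with at most two domains.

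## 7. Conclusion and Future Work

For the squared loss, the number of input domains divides shared structure learning into three regimes. One domain is solved by an eigenvalue problem. Two domains are NP-hard, but their worst-task form has an exact min-max solution, and iASO can be approximated with a loss logarithmic in $1/\eta$. Unless P = NP, three domains force a polynomial loss in $1/\eta$.

The main remaining gap is for two domains, between a constant lower bound and a logarithmic upper bound. The exponent $1/72$ for three domains has not been optimized. Our arguments use the squared loss throughout and do not address the hinge loss.
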